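# Temperature as Smoothing Lag: Many-Particle Limits of Concrete Resampling Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Sequential Monte Carlo (SMC) becomes differentiable when Categorical resampling is replaced by its Concrete (Gumbel-Softmax) relaxation at temperature $\lambda$. We determine what the resulting gradient converges to as the number of particles $K$ grows. Whenever $\lambda\to0$, its expectation tends to the score. The gradient itself can concentrate elsewhere. For $\lambda=K^{-\alpha}$ and $T$ observations, it converges in probability to one of $T$ explicit constants, and the limit changes only when $1/\alpha$ crosses an integer. If proposal draws are not differentiated, these constants are exactly the fixed-lag smoothing approximations to the score, with lag $\lfloor1/\alpha\rfloor$. At each threshold the limit is an explicit infinitely divisible law. At fixed $\lambda<1$ it is the gradient of a different likelihood, defined through Poisson–Dirichlet random means. In a solvable model with score zero, consecutive limits have opposite signs and can be exponentially large in $T$.

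## Introduction

Filtering SMC provides variational objectives for learning latent dynamics (Le et al. 2018; Maddison et al. 2017; Naesseth et al. 2018). Its resampling step is discrete, so the corresponding gradient term must be dropped, estimated by a score function, or relaxed. Moretti et al. (2019) compare these options by their signal-to-noise ratio (SNR). For the Concrete relaxation they report an SNR that grows with $K$ at $\lambda=0.2$ and a low or vanishing SNR at $\lambda=1/K$.

Their experiment ties the temperature to the number of particles, which raises a question that the SNR does not answer: *along such a schedule, what does the relaxed gradient estimate?* We answer it for a fixed sequence of observations, in three parts.

- **A Staircase of Limits:** When $\lambda\to0$, the gradient splits into $T$ components. Component $j$ always contributes to the expectation, but it vanishes from a typical run if $K\lambda^j\to0$. We compute every component. For detached proposals, the surviving components sum to a fixed-lag smoother, although the algorithm only filters.

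- **Critical and Fixed Temperatures:** We find the limit law at every threshold, including $\lambda=1/K$, and the limit at every fixed temperature. We also give a condition under which the SNR vanishes.

- **A Solvable Model:** We exhibit a model in which every threshold changes the limit, and a partial resampling gradient is exponentially worse than none.

## Preliminaries

**Filtering SMC.** Fix observations $x_{1:T}$ with $T\ge2$. Latent states lie in $\mathbb R^d$. Let $f_t(z|y)$, $g_t(x_t|z)$ and $q_t(z|y)$ be the transition, emission and proposal densities, where $y$ is the previous state. They depend on a scalar $\theta$ in an open interval, which can represent any direction in the model and proposal parameters. Put
$$Z_t=p_\theta(x_t|x_{1:t-1}),\qquad \pi_t(dz)=p_\theta(dz_t|x_{1:t}).$$
At $t=1$ we use the dummy state $y=0$ and set $\pi_0=\delta_0$.

A proposal draw is $z=\Psi_t(\theta,y,\epsilon)$, where $\epsilon$ has a fixed law. Its weight is $w=f_tg_t/q_t=\exp\ell_t(\theta,y,\epsilon)$. From states $y_{t-1}^{1:K}$ and independent noises $\epsilon_t^{1:K}$, the filter forms $z_t^i$ and $w_t^i$, and then
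$$\hat Z_t=\frac1K\sum_iw_t^i,\qquad \bar w_t^i=\frac{w_t^i}{K\hat Z_t},\qquad \hat Z=\prod_t\hat Z_t .$$

**Concrete Resampling.** With independent standard Gumbel variables $G_t^{k,i}$, the relaxation of Jang, Gu and Poole (2017) and Maddison, Mnih and Teh (2017) gives
$$P_t^{k,i}=\frac{\exp\{(\log w_t^i+G_t^{k,i})/\lambda\}}{\sum_l\exp\{(\log w_t^l+G_t^{k,l})/\lambda\}},\qquad y_t^k=\sum_iP_t^{k,i}z_t^i .$$
We differentiate $\log\hat Z$ directly through these convex combinations. This is how we read the procedure described in words in Appendix A of Moretti et al. (2019).

**Gradient Estimators.** Let $u$, $v$ and $s$ be the derivatives of $y$, $z$ and $\log w$. Starting from $u_0^i=0$, the chain rule gives
$$
\begin{aligned}
v_t^i&=a_t+A_tu_{t-1}^i,\qquad s_t^i=b_t+\beta_t\cdot u_{t-1}^i,\\
u_t^k&=\sum_iP_t^{k,i}v_t^i+\frac1\lambda\sum_{i\ne l}P_t^{k,i}P_t^{k,l}(z_t^i-z_t^l)s_t^i,
\end{aligned}\tag{1}
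$$
with coefficients evaluated at $(y_{t-1}^i,\epsilon_t^i)$. The gradient estimator is
$$\Delta=\sum_{t,i}\bar w_t^is_t^i .$$
We treat two versions.

1. The *reparameterized* estimator has $(a_t,A_t,b_t,\beta_t)=(\partial_\theta\Psi_t,\partial_y\Psi_t,\partial_\theta\ell_t,\nabla_y\ell_t)$, so $\Delta=\partial_\theta\log\hat Z$.
2. The *detached* estimator treats proposal draws and their proposal densities as constants. It has $a_t=0$, $A_t=0$, $b_t=\partial_\theta\log(f_tg_t)$ and $\beta_t=\nabla_y\log f_t$.

They coincide when $\Psi_t$ does not depend on $(\theta,y)$. Results apply to both unless stated otherwise.

**Standing Assumption.** *The densities are positive and continuously differentiable. The functions $\Psi_t,\ell_t,a_t,A_t,b_t,\beta_t$ are continuously differentiable in $(\theta,y)$. These functions, their first derivatives, $w$ and $1/w$ are bounded by some $B(\epsilon)\ge1$ that has finite moments of all orders.*

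For example, take Gaussian transitions, emissions and proposals with fixed covariances, equal for transition and proposal, and mean networks that are bounded with two bounded derivatives. Then $B=Ce^{C|\epsilon|}$ works. The assumption excludes unbounded mean functions and Gaussian proposals narrower than the transition.

Both estimators satisfy
$$
\begin{aligned}
\partial_\theta\mathbb E_\epsilon[w\varphi(z)]&=\mathbb E_\epsilon[w\{\varphi(z)b_t+a_t\cdot\nabla\varphi(z)\}],\\
\nabla_y\mathbb E_\epsilon[w\varphi(z)]&=\mathbb E_\epsilon[w\{\varphi(z)\beta_t+A_t^\top\nabla\varphi(z)\}]
\end{aligned}\tag{2}
$$
for $\varphi\in C^1$ with bounded gradient. For the first estimator, differentiate at fixed $\epsilon$. For the second, differentiate $\int f_tg_t\varphi\,dz$. Fubini's theorem justifies both, since the right sides are continuous and their integrands have bounded $L^1$ norm.

## Temperature as Smoothing Lag

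**Overview.** At low temperature, the last sum in (1) matters only when two ancestors nearly tie. A near-tie has probability of order $\lambda$ and multiplies a derivative by order $1/\lambda$. Lineages with $j$ near-ties therefore contribute order one to the mean, for every $j$. A run contains about $K\lambda^j$ such lineages, so it misses their contribution when this number is small.

**The Limiting Gradients.** A near-tie places the relaxed particle on the segment between two ancestors. For a vector field $F$, define the averaged line integral
$$\mathcal H_tF(z)=\int\pi_t(dz')\int_0^1F(pz+(1-p)z')\cdot(z-z')\,dp .$$
In particular, $\mathcal H_t\nabla h=h-\pi_t(h)$. Put $W_t=w/Z_t$, and let a formal variable $\tau$ count near-ties. Starting from $F_T=0$, define
$$
\begin{aligned}
h_t&=1+\tau\mathcal H_tF_t,\qquad F_{t-1}(y)=\mathbb E_\epsilon[W_t\{h_t(z)\beta_t+A_t^\top F_t(z)\}],\\
\Gamma_t(\tau)&=\int\pi_{t-1}(dy)\,\mathbb E_\epsilon[W_t\{h_t(z)b_t+a_t\cdot F_t(z)\}].
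\end{aligned}\tag{3}
$$
These are polynomials in $\tau$. By backward induction, the coefficients of $F_t$ are bounded and Lipschitz: for such a field $F$, both $\mathcal H_tF$ and its local Lipschitz constant are $O(1+|z|)$, and $|z|\le B$. Write
$$\Gamma(\tau)=\sum_t\Gamma_t(\tau)=\sum_{j=0}^{T-1}\gamma_j\tau^j,\qquad S_L=\gamma_0+\dots+\gamma_L .$$

**Proposition 1.** *We have $S_{T-1}=\partial_\theta\log p_\theta(x_{1:T})$. For the detached estimator and $0\le L\le T-1$,*
$$S_L=\sum_{t=1}^T\mathbb E\Big[\partial_\theta\log\{f_t(z_t|z_{t-1})g_t(x_t|z_t)\}\ \Big|\ x_{1:\min(t+L,T)}\Big],\tag{4}$$
*where the expectation is under the model.*

*Proof.* Let $Q_t\varphi(y)=\mathbb E_\epsilon[W_t\varphi(z)]$, so that $\pi_{t-1}Q_t=\pi_t$. At $\tau=1$, backward induction with (2) gives $h_t=Q_{t+1}\cdots Q_T1$ and $F_t=\nabla h_t$. By (2) again, $\Gamma_t(1)$ is the derivative of $\log p_\theta(x_{1:T})$ in the copy of $\theta$ used at step $t$. Summing over $t$ proves the first claim.

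For the detached estimator, (2) gives $F_{t-1}=\nabla Q_th_t$ for every $\tau$. Since $\pi_t(h_t)=1$, we get $h_{t-1}=1-\tau+\tau Q_th_t$. Let $h_t^{[L]}$ be the sum of the coefficients of $h_t$ of degree at most $L$. Then $h_t^{[0]}=h_T^{[L]}=1$, and $h_{t-1}^{[L]}=Q_th_t^{[L-1]}$ for $L\ge1$. With $t'=\min(t+L,T)$, this yields
$$h_t^{[L]}(z_t)=\frac{p_\theta(x_{t+1:t'}|z_t)}{p_\theta(x_{t+1:t'}|x_{1:t})}.$$
Substitution into (3) proves (4). ∎

**Theorem 1.** *Let $K\to\infty$ and $\lambda\to0$ at any relative speed.*

*(a) $\log\hat Z\to\log p_\theta(x_{1:T})$ in probability, and $\mathbb E\Delta\to\partial_\theta\log p_\theta(x_{1:T})$.*

*(b) Let $\bar\Delta$ be the average of $N=N_K\ge1$ independent copies of $\Delta$, and let $0\le L\le T-1$. Suppose that $NK\lambda^L\to\infty$ and, if $L<T-1$, that $NK\lambda^{L+1}\to0$. Then $\bar\Delta\to S_L$ in probability.*

*Proof.* See Appendix B. ∎

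For a single run with $\lambda=K^{-\alpha}$ and $1/\alpha$ not an integer, the limit is $S_L$ with $L=\min(\lfloor1/\alpha\rfloor,T-1)$. Faster cooling thus shortens the lag, and $\lambda\ll1/K$ loses the resampling term altogether. Each further unit of lag costs a factor $1/\lambda$ in particles or runs.

Under (b), the expectation of any bounded continuous function of $\bar\Delta$ tends to its value at $S_L$. Gradient clipping therefore passes the error on to the mean.

**Critical Temperatures.** At a threshold, a run contains order one lineages with $L$ near-ties, and the limit is random.

**Theorem 2.** *Let $1\le L\le T-1$, $K\to\infty$ and $K\lambda^L\to c\in(0,\infty)$. Then $\Delta$ converges in law to $S_{L-1}+Y_c/c$, where*
$$\mathbb Ee^{\mathrm i\omega Y_c}=\exp\Big\{c\int(e^{\mathrm i\omega r}-1)\,\Lambda_L(dr)\Big\}.$$
*The measure $\Lambda_L$, given in (13), does not depend on $c$. It satisfies $\int|r|\,\Lambda_L(dr)<\infty$ and $\int r\,\Lambda_L(dr)=\gamma_L$.*

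*Proof.* See Appendix C. ∎

## SNR and Fixed Temperatures

Let $\mathrm{SNR}_K=|\mathbb E\Delta|/\sqrt{\operatorname{Var}\Delta}$.

**Corollary 1.** *In the setting of Theorem 1(b) with $N=1$, or of Theorem 2, suppose $S_L\ne\partial_\theta\log p_\theta(x_{1:T})$. Then $\operatorname{Var}\Delta\to\infty$ and $\mathrm{SNR}_K\to0$.*

*Proof.* The means converge by Theorem 1(a). Along a subsequence with bounded variance, $\Delta$ would be uniformly integrable. Its mean would then tend to the mean of the limit law, which is $S_L$ in both settings. This contradicts Theorem 1(a). ∎

The schedule $\lambda=1/K$ of Moretti et al. (2019) is the first threshold, $L=c=1$. Its limit law has mean $S_1$, and its SNR vanishes unless $S_1$ happens to equal the score.

At fixed temperature, the objective itself has a different limit. Set $\eta_0=\delta_0$. Given $\eta_{t-1}$, draw $y\sim\eta_{t-1}$, form $(z,w)$, and define
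$$\tilde Z_t=\mathbb Ew,\qquad \tilde\pi_t(\varphi)=\mathbb E[w\varphi(z)]/\tilde Z_t .$$

- If $\lambda<1$, let $\eta_t$ be the law of $\sum_n\Pi_nz^{(n)}$. Here the $z^{(n)}$ are i.i.d. from $\tilde\pi_t$, and the normalized weights are $\Pi_n\propto e_n^{-1/\lambda}$ for an independent unit-rate Poisson process $(e_n)$. These are the Poisson–Dirichlet $(\lambda,0)$ weights (Pitman and Yor 1997).
- If $\lambda\ge1$, let $\eta_t$ be the point mass at $\mathbb E[w^{1/\lambda}z]/\mathbb E[w^{1/\lambda}]$.

Put $\mathcal L_\lambda(\theta)=\sum_t\log\tilde Z_t$.

**Theorem 3.** *Fix $\lambda>0$ and use the reparameterized estimator. As $K\to\infty$, $\log\hat Z\to\mathcal L_\lambda$ and $\Delta\to\partial_\theta\mathcal L_\lambda$ in $L^2$.*

*Proof.* See Appendix D. ∎

The known identity $\mathbb E\sum_n\Pi_n^2=1-\lambda$ shows that each resampling step at $\lambda<1$ keeps the mean and multiplies the covariance by $1-\lambda$. For $\lambda\le1$, the proposal cancels from the definition of $\mathcal L_\lambda$. Under our assumption, the limiting signal for a parameter used only by the proposal is therefore zero.

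## Related Work

Rainforth et al. (2018) study the SNR of importance weighted bounds, and Moretti et al. (2019) take up that question for SMC. Corenflos et al. (2021, Proposition 4.1) identify the limiting mean of the model gradient when resampling terms are dropped. Their formula is the case $L=0$ of (4). Ścibior and Wood (2021) recover estimators of the full score by stop-gradient weight corrections. Fixed-lag approximations are classical (Kitagawa and Sato 2001; Olsson et al. 2008). In that literature the user chooses the lag, whereas here it is set by $K$ and $\lambda$.

The closest precedent for the mechanism is Shekhovtsov (2021). For a binary variable he proves bias $O(\lambda)$ and variance $O(1/\lambda)$. He also observes that a gradient survives $L$ relaxed layers with probability $O(\lambda^L)$, and the idea of counting rare near-ties is his. Burger et al. (2026) study the growth of straight-through variance along Gillespie trajectories. Theorems 1 and 2 identify the value on which an interacting population concentrates, and its law at each transition.

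Gumbel-Softmax resampling is a standard baseline (Rosato et al. 2021; Andersson and Zhao 2025). Cumlin and Chatterjee (2026) analyze a relaxation of systematic resampling as the temperature vanishes at fixed $K$. We know of no earlier many-particle limit theorem for the Concrete resampling gradient.

The Poisson–Dirichlet limit of softmax weights and the transition at $\lambda=1$ are familiar from the random energy model (Derrida 1981; Ruelle 1987). Pitman (2018) surveys the associated random means. Theorem 3 carries these facts through the filter and its derivative.

## A Solvable Model

Let $d=1$, $T\ge3$ and $|\theta|<1$. For $t<T$, take $f_t=\mathcal N(0,1)$ and a fixed emission density that does not depend on the state. Take
$$q_1=\mathcal N(\theta,1),\qquad q_t=\mathcal N(\sqrt e\,\sin y,1)\quad(1<t<T).$$
At the last step take $q_T=f_T=\mathcal N(\tanh y,1)$, $g_T=\mathcal N(\tanh z,1)$ and $x_T=1$. The standing assumption holds. The score is zero, because $\theta$ enters only the proposal.

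**Proposition 2.** *For the reparameterized estimator there is $c_0>0$, independent of $T$, such that*
$$S_L=c_0(-1)^L\binom{T-2}{L},\qquad 0\le L\le T-1 .$$

*Proof.* For $t<T$, we have $\pi_t=\pi:=\mathcal N(0,1)$. Since $g_T(1|z)$ is strictly increasing, $F_{T-1}=(Q_T1)'>0$. Put $c_0=\pi(F_{T-1})$.

For $t<T$, the derivative of $\log w$ in the proposal mean is $-z$. In one dimension $h_t'=\tau F_t$, so Gaussian integration by parts gives
$$\mathbb E_\epsilon[W_t\{F_t(z)-zh_t(z)\}]=(1-\tau)\pi(F_t).$$
Hence $F_{t-1}(y)=\sqrt e\,\cos y\,(1-\tau)\pi(F_t)$ for $1<t<T$, and $\Gamma(\tau)=(1-\tau)\pi(F_1)$. As $\pi(\cos)=e^{-1/2}$, we obtain $\Gamma(\tau)=c_0(1-\tau)^{T-1}$. The partial sums of its coefficients are as stated. ∎

For $T=12$, the expected gradient tends to zero along every schedule $\lambda\to0$. Yet the gradient converges in probability to $c_0$ at $\lambda=K^{-2}$, to $-10c_0$ at $\lambda=K^{-2/3}$, and to $-252c_0$ at $\lambda=K^{-2/11}$.

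**Conclusion.** Cooling the Concrete relaxation makes the objective consistent and the gradient asymptotically unbiased. The gradient seen in a run retains only about $\log K/\log(1/\lambda)$ orders of the resampling correction, and for detached proposals this number is exactly a smoothing lag. Our results hold at fixed $T$. We do not treat horizons that grow with $K$.

## Supplementary Material

In Appendices A–C we take $\lambda\le1/4$. Constants $C$ there may depend on the model, $T$, moment orders and test functions, but not on $K$ or $\lambda$.

### Appendix A. Near-Ties

**Lemma 1.** *Let $P$ be one Concrete draw with a positive probability vector $\bar w$ of any length.*

*(a) For a set $I$ of $n\in\{1,2,3\}$ indices,*
$$\mathbb E\prod_{i\in I}P_i\le\mathbb E\prod_{i\in I}P_i^{1/2}\le C\lambda^{n-1}\prod_{i\in I}\bar w_i .$$

*(b) As $\lambda\to0$, uniformly in $\bar w$, in $i\ne l$ and in measurable $|\varphi|\le1$,*
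$$\mathbb EP_i=\bar w_i(1+o(1)),\qquad \mathbb E\Big[P_iP_l\,\varphi\Big(\frac{P_i}{P_i+P_l}\Big)\Big]=\lambda\bar w_i\bar w_l\Big(\int_0^1\varphi+o(1)\Big).$$

*Proof.* The variables $\xi_i=e^{-G_i}/\bar w_i$ are independent exponentials with rates $\bar w_i$, and $P_i\propto\xi_i^{-1/\lambda}$. For $i\in I$, write $\xi_i=\rho p_i^{-\lambda}$ with $\rho>0$ and $p$ in the simplex. Then
$$P_i=\sigma p_i,\qquad \sigma=\Big(1+\sum_{m\notin I}(\rho/\xi_m)^{1/\lambda}\Big)^{-1}.$$
The Jacobian is $\lambda^{n-1}\rho^{n-1}\prod_Ip_i^{-1-\lambda}$. Hence, for $\alpha\in\{1/2,1\}$,
$$\frac{\mathbb E[\varphi(p)\prod_IP_i^\alpha]}{\lambda^{n-1}\prod_I\bar w_i}=\iint\varphi(p)\prod_Ip_i^{\alpha-1-\lambda}\,\rho^{n-1}e^{-\rho\sum_I\bar w_ip_i^{-\lambda}}\,\mathbb E[\sigma^{n\alpha}]\,d\rho\,dp,$$
where the inner expectation is at fixed $\rho$.

Put $\bar w_I=\sum_I\bar w_i$. The variable $\zeta=\min_{m\notin I}\xi_m$ is exponential with rate $1-\bar w_I$. If $\bar w_I\ge1/2$, the exponential factor is at most $e^{-\rho/2}$. Otherwise, $\sigma\le\min(1,\zeta/\rho)^4$ gives $\mathbb E\sigma^{n/2}\le C(1+\rho)^{-2n}$. In both cases the integrand is dominated by the integrable function $C(1+\rho)^{-n-1}\prod_Ip_i^{-3/4}$. This proves (a).

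Splitting according to whether $\zeta>\rho$ gives
$$\mathbb E|\sigma^n-\mathbf 1_{\zeta>\rho}|\le n\int_\rho^\infty(\rho/x)^{1/\lambda}dx+\int_0^\rho(x/\rho)^{1/\lambda}dx\le C\lambda\rho .$$
So for $\alpha=1$ and fixed $(\rho,p)$, the factor multiplying $\varphi$ tends to $\rho^{n-1}e^{-\rho}$ uniformly in $\bar w$. This limit has integral one in $\rho$ for $n=1,2$. Dominated convergence proves (b). ∎

### Appendix B. Proof of Theorem 1

Let $\mathcal F_t$ be generated by all randomness through resampling at time $t$, and let $\mathcal G_t=\mathcal F_{t-1}\vee\sigma(\epsilon_t^{1:K})$. The particles are exchangeable. Given $\mathcal G_t$, the $K$ resampling outputs are i.i.d. When $t$ is fixed, we omit it and write particle indices as subscripts.

Put $B_i=B(\epsilon_t^i)$. We write $R_i$ for any variable of the form $CB_i^n(K^{-1}\sum_lB_l^n)^n$ with fixed $n$. It is independent of $\mathcal F_{t-1}$, and each of its moments is bounded uniformly in $K$. Since $1/\hat Z_t\le K^{-1}\sum_l1/w_l$, we have $\bar w_i\le R_i/K$.

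**1. Expansion and moments.** Write $u_t^k=\sum_{j=0}^t\lambda^{-j}u_t^{k,j}$, and likewise for $v$ and $s$, where
$$
\begin{aligned}
v_t^{i,j}&=\mathbf 1_{j=0}\,a_t+A_tu_{t-1}^{i,j},\qquad s_t^{i,j}=\mathbf 1_{j=0}\,b_t+\beta_t\cdot u_{t-1}^{i,j},\\
u_t^{k,j}&=\sum_iP_t^{k,i}v_t^{i,j}+\sum_{i\ne l}P_t^{k,i}P_t^{k,l}(z_t^i-z_t^l)s_t^{i,j-1},
\end{aligned}\tag{5}
$$
with $u_0^{i,j}=0$ and $s_t^{i,-1}=0$. Then
$$\Delta=\sum_{j=0}^{T-1}\Delta_j,\qquad \Delta_j=\lambda^{-j}\sum_{t,i}\bar w_t^is_t^{i,j}.$$

Apply subadditivity to (5) for $r=1/2$, and Jensen's inequality for $r\ge1$. Lemma 1(a) then gives
$$\mathbb E[|u_t^{k,j}|^r\mid\mathcal G_t]\le C\sum_i\bar w_i|v_t^{i,j}|^r+C\lambda\sum_{i,l}\bar w_i\bar w_l|z_i-z_l|^r|s_t^{i,j-1}|^r.\tag{6}$$
Because $R_i$ is independent of $\mathcal F_{t-1}$, induction on $t$ yields, for these $r$,
$$\mathbb E|u_t^{k,j}|^r+\mathbb E\big[R_i(|v_t^{i,j}|^r+|s_t^{i,j}|^r)\big]\le C\lambda^j.\tag{7}$$
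In particular,
$$\mathbb E|\Delta_j|^{1/2}\le\lambda^{-j/2}\sum_{t,i}\mathbb E|\bar w_t^is_t^{i,j}|^{1/2}\le C(K\lambda^j)^{1/2}.\tag{8}$$

**2. One resampling step.**

**Lemma 2.** *Fix $t$ and $j$. Abbreviate $(y,u)=(y_t^1,u_t^{1,j})$, $v_i=v_t^{i,j}$ and $s_i=s_t^{i,j-1}$. For a bounded Lipschitz vector function $F$,*
$$
\begin{aligned}
\mathbb E[u\cdot F(y,u)\mid\mathcal G_t]={}&\sum_i\bar w_iv_i\cdot F(z_i,v_i)+o_{L^1}(\lambda^j)\\
&+\lambda\sum_{i,l}\bar w_i\bar w_ls_i(z_i-z_l)\cdot\int_0^1F\big(pz_i+(1-p)z_l,\ p(1-p)(s_i-s_l)(z_i-z_l)\big)\,dp .
\end{aligned}
$$

*Proof.* Put $D_i=1+|z_i|+|v_i|+|s_i|$. By (5),
$$(y,u)=\sum_{m,n}P_mP_n\big(z_m,\ v_m+(z_m-z_n)s_m\big).$$
The coefficient of $P_mP_n$ has norm at most $C(D_m^2+D_n^2)$. Replace $P$ by its normalized restriction $P'$ to a set $I$. The sum $\sum_n|P_mP_n-P'_mP'_n|$ equals $P_m$ for $m\notin I$, and is at most $3P'_m\sum_{n\notin I}P_n$ for $m\in I$. So the replacement changes $(y,u)$ by at most
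$$C\sum_{m\notin I}P_m\Big(D_m^2+\max_{i\in I}D_i^2\Big).$$

Now expand the outer factor $u$ in $u\cdot F(y,u)$ using (5). In the term $P_iv_i\cdot F(y,u)$, make the replacement inside $F$ with $I=\{i\}$. The argument becomes $(z_i,v_i)$.

In the term $P_iP_ls_i(z_i-z_l)\cdot F(y,u)$, use $I=\{i,l\}$. With $p=P_i/(P_i+P_l)$, the argument becomes the one in the statement, with $pv_i+(1-p)v_l$ added to its second entry. Delete this addition.

By Lemma 1(a), the conditional expectation of the total absolute error is at most
$$C\sum_{i,l,m}\bar w_i\bar w_l\bar w_m(\lambda|v_i|+\lambda^2|s_i|)(D_i+D_l+D_m)^3 .$$
All moments of $K\bar w_i$ and $D_i$ are bounded. By Hölder's inequality and (7), the expectation of this bound is $O(\lambda^{1+j/r}+\lambda^{2+(j-1)/r})$ for every $r>1$. That is $o(\lambda^j)$ for $r$ close to one.

Finally, apply Lemma 1(b) to the simplified terms. The further error is
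$$o(1)\Big\{\sum_i\bar w_i|v_i|+\lambda\sum_{i,l}\bar w_i\bar w_l|s_i||z_i-z_l|\Big\},$$
which is $o_{L^1}(\lambda^j)$ by (7). ∎

**3. The filter on rare events.** The mean of $\Delta$ may come from events of vanishing probability, so we need the filter to remain accurate on those events. Put
$$\Omega_t^k=1+\sum_j\lambda^{-j}|u_t^{k,j}|.$$
By (6) and (7),
$$1\le\mathbb E\Omega_t^1\le C,\qquad \mathbb E[\Omega_t^1\mid\mathcal G_t]\le\frac1K\sum_iR_i\Omega_{t-1}^i.\tag{9}$$
Let $\mathbb P_t$ be the probability measure with density proportional to $\Omega_t^1$. Convergence in $\mathbb P_t$-probability implies ordinary convergence in probability.

**Lemma 3.** *(a) In $\mathbb P_{t-1}$-probability, $\hat Z_t\to Z_t$, and $\sum_i\bar w_i\varphi(z_i)\to\pi_t(\varphi)$ for continuous $\varphi$ of at most linear growth.*

*(b) In $\mathbb P_t$-probability, $K^{-1}\sum_k\varphi(y_t^k)\to\pi_t(\varphi)$ for bounded continuous $\varphi$.*

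*Proof.* Part (b) is trivial at time zero. Assume it at time $t-1$. Under $\mathbb P_{t-1}$, the noises $\epsilon_t^i$ keep their joint law and are independent of $\mathcal F_{t-1}$. The function $y\mapsto\mathbb E_\epsilon[w\varphi(z)]$ is bounded and continuous. Conditional Chebyshev, applied to $K^{-1}\sum_iw_i\varphi(z_i)$, proves (a).

For (b) it suffices to take $\varphi$ bounded and Lipschitz. Then
$$\Big|\varphi(y)-\sum_iP_i\varphi(z_i)\Big|\le C\sum_{i\ne l}P_iP_l|z_i-z_l|.\tag{10}$$
By Lemma 1 and (a), the bounded variable $\chi=\mathbb E[\varphi(y_t^2)\mid\mathcal G_t]-\pi_t(\varphi)$ tends to zero in $\mathbb P_{t-1}$-probability. It is symmetric in the particles, so (9) and exchangeability give
$$\mathbb E[\Omega_t^1|\chi|]\le\mathbb E[\Omega_{t-1}^1R_1|\chi|]\to0,$$
by Cauchy–Schwarz under $\mathbb P_{t-1}$. Given $\mathcal G_t$, the states $y_t^2,\dots,y_t^K$ are independent of $\Omega_t^1$. They therefore remain conditionally i.i.d. with the same law under $\mathbb P_t$. Chebyshev's inequality proves (b). ∎

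**4. Telescoping.** Write $u_t^k(\tau)=\sum_j(\tau/\lambda)^ju_t^{k,j}$, and likewise for $v$ and $s$. For polynomials in $\tau$, let $\simeq$ mean that each coefficient of the difference tends to zero in $L^1$. Define
$$\Phi_t=\frac1K\sum_kF_t(y_t^k)\cdot u_t^k(\tau),\qquad U_t=\frac1K\sum_iW_t^i\{F_t(z_i)\cdot v_i(\tau)+h_t(z_i)s_i(\tau)\}.$$
Note that $\Phi_0=\Phi_T=0$. Let $\hat{\mathcal H}_t$ be $\mathcal H_t$ with $\pi_t$ replaced by $\sum_l\bar w_l\delta_{z_l}$. Applying Lemma 2 to each coefficient of $F_t$ gives
$$\mathbb E[\Phi_t\mid\mathcal G_t]+\sum_i\bar w_is_i(\tau)\simeq\sum_i\bar w_i\{F_t(z_i)\cdot v_i(\tau)+(1+\tau\hat{\mathcal H}_tF_t(z_i))s_i(\tau)\}.$$

We claim that the right side is $\simeq U_t$. By exchangeability, each coefficient of the difference has $L^1$ norm at most $\mathbb E[\Omega_{t-1}^1R_1\chi']$, where
$$\chi'=|\hat Z_t^{-1}-Z_t^{-1}|+\sum_F|(\hat{\mathcal H}_t-\mathcal H_t)F(z_1)|\le R_1$$
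and $F$ ranges over the coefficients of $F_t$. Under $\mathbb P_{t-1}$, Lemma 3(a) gives $\hat{\mathcal H}_tF(z)\to\mathcal H_tF(z)$ for each $z$. On the ball $|z|\le r$, the Lipschitz constant of $\hat{\mathcal H}_tF$ is at most $C(1+r+\sum_l\bar w_l|z_l|)$, which is tight. The convergence is therefore locally uniform. Since $|z_1|\le B_1$, we get $\chi'\to0$ in $\mathbb P_{t-1}$-probability. The moments of $R_1$ are bounded under that measure, which proves the claim.

Next, (3), (5) and Lemma 3(b) give $\mathbb E[U_t\mid\mathcal F_{t-1}]\simeq\Phi_{t-1}+\Gamma_t(\tau)$. Summing over $t$, we obtain
$$\sum_j\tau^j\Delta_j\simeq\Gamma(\tau)+\sum_t(U_t-\mathbb E[U_t\mid\mathcal F_{t-1}])+\sum_t(\Phi_t-\mathbb E[\Phi_t\mid\mathcal G_t]).$$
The coefficient of $\tau^j$ in each centered term is an average of $K$ conditionally independent centered variables. By (7), each has second moment at most $C\sum_{n\le j}\lambda^{-2n}\lambda^n\le C\lambda^{-j}$. Hence
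$$\Delta_j=\gamma_j+M_j+o_{L^1}(1),\qquad \mathbb EM_j=0,\qquad \mathbb EM_j^2\le\frac C{K\lambda^j}.\tag{11}$$

**5. Conclusion.** Lemma 3(a), (11) and Proposition 1 prove part (a). For part (b), let $\bar\Delta_j$ be the average of $\Delta_j$ over the runs. If $j\le L$, the average of $M_j$ has variance at most $C/(NK\lambda^j)\to0$, so $\bar\Delta_j\to\gamma_j$ in probability. If $j>L$, subadditivity and (8) give
$$\mathbb E|\bar\Delta_j|^{1/2}\le C(NK\lambda^j)^{1/2}\to0 .$$
Summing over $j$ completes the proof. ∎

### Appendix C. Proof of Theorem 2

**1. Laws of the derivatives.** Define
$$\hat\nu_t^j=\frac1{K\lambda^j}\sum_k\delta_{(y_t^k,u_t^{k,j})},\qquad \hat\mu_t^j=\lambda^{-j}\sum_i\bar w_t^i\,\delta_{(z_t^i,v_t^{i,j},s_t^{i,j})}.$$
We test these measures against two classes of continuous complex functions:
$$\mathcal C_j:\ |\varphi(y,u)|\le C(\mathbf 1_{j=0}+|u|),\qquad \mathcal D_j:\ |\psi(z,v,s)|\le C(1+|z|)(\mathbf 1_{j=0}+|v|+|s|).$$
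For $\varphi\in\mathcal C_1$, put
$$\mathcal T\varphi(z,z',s)=\int_0^1\varphi\big(pz+(1-p)z',\ p(1-p)s(z-z')\big)\frac{dp}{p(1-p)}.$$
This function is continuous and bounded by $C|s||z-z'|$.

Starting from $\nu_0^0=\delta_{(0,0)}$ and $\nu_0^j=0$ for $j\ge1$, define deterministic measures by
$$
\begin{aligned}
\mu_t^j(\psi)&=\int\nu_{t-1}^j(dy,du)\,\mathbb E_\epsilon\big[W_t\,\psi(z,\ \mathbf 1_{j=0}a_t+A_tu,\ \mathbf 1_{j=0}b_t+\beta_t\cdot u)\big],\\
\kappa_t^0&=0,\qquad \kappa_t^1(\varphi)=\tfrac12\iint\mathcal T\varphi(z,z',s-s')\,d\mu_t^0\,d\mu_t^0,\\
\kappa_t^j(\varphi)&=\iint\mathcal T\varphi(z,z',s)\,d\mu_t^{j-1}\,d\mu_t^0\qquad(j\ge2),\\
\nu_t^j(\varphi)&=\mu_t^j(\varphi(z,v))+\kappa_t^j(\varphi).
\end{aligned}\tag{12}
$$
Primed variables belong to the second measure. For $j\ge1$ we discard mass at zero derivative, where the test functions vanish. By induction, the measures integrate their test classes. Define $\hat\kappa_t^j$ by the same formulas with $\hat\mu$ in place of $\mu$.

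**Lemma 4.** *Let $K\to\infty$ and $\lambda\to0$.*

*(a) For $\varphi\in\mathcal C_j$,*
$$\mathbb E[\hat\nu_t^j(\varphi)\mid\mathcal G_t]=\hat\mu_t^j(\varphi(z,v))+\hat\kappa_t^j(\varphi)+o_P(1).$$

*(b) If $K\lambda^j\to\infty$, then $\hat\nu_t^j$, $\hat\mu_t^j$ and $\hat\kappa_t^{j+1}$ converge in probability to their counterparts in (12), on each function in $\mathcal C_j$, $\mathcal D_j$ and $\mathcal C_{j+1}$ respectively.*

*Proof.* (a) Let $j\ge1$, and first let $\varphi$ be smooth with compact support in $\{u\ne0\}$. Apply Lemma 2 with $F=u\varphi/|u|^2$. For $j=1$, symmetrizing under $(i,l,p)\leftrightarrow(l,i,1-p)$ gives the claim. For $j\ge2$, delete $s_l$ from the argument of $F$. By (7), the cost is at most
$$C\lambda\Big(\sum_i\bar w_i|s_t^{i,j-1}|(1+|z_i|^2)\Big)^2=O_P(\lambda^{2j-1})=o_P(\lambda^j),$$
and the claim follows.

For general $\varphi\in\mathcal C_j$ and $\delta>0$, cutting off and mollifying gives a function $\tilde\varphi$ of the preceding kind with
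$$|\varphi-\tilde\varphi|\le\delta\varphi_*,\qquad \varphi_*=|u|^{1/2}+|u|^2+|u||y|.$$
It remains to show that the three terms in (a), evaluated at $\varphi_*$, have bounded expectation. This follows from (7) and the two bounds
$$\mathcal T\varphi_*\le C(|s|^{1/2}+|s|^2)(1+|z|+|z'|)^2,\qquad \mathbb E|u_t^{1,j}||y_t^1|\le C\lambda^j.$$
To obtain the second bound, expand $u$ by (5). In the term indexed by $I=\{i\}$ or $I=\{i,l\}$, use $|y|\le\sum_{m\in I}|z_m|+\sum_{m\notin I}P_m|z_m|$. Then apply Lemma 1(a) and (7).

For $j=0$ and bounded Lipschitz $\varphi$, use Lemma 1 and (10) with $(z_i,v_i)$ in place of $z_i$. Extend to $\mathcal C_0$ as above, with $\varphi_*=1+|y|^2+|u|^2$.

(b) We induct on $t$, simultaneously for all $j$ with $K\lambda^j\to\infty$. For $\psi\in\mathcal D_j$, the inner expectation in the first line of (12) belongs to $\mathcal C_j$. Its integral against $\hat\nu_{t-1}^j$ is the mean of $(\hat Z_t/Z_t)\hat\mu_t^j(\psi)$ given $\mathcal F_{t-1}$. The expected conditional variance is at most $C/(K\lambda^j)$ by (7). Together with Lemma 3, this proves convergence of $\hat\mu_t^j$.

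It follows that the finite measure $(1+|z|)(1+|s|)\hat\mu_t^0$ converges weakly in probability. For $j\ge1$, so does $(1+|z|)|s|\hat\mu_t^j$ on $\{s\ne0\}$. Products of these measures then converge as well. The integrands defining $\hat\kappa_t^{j+1}$, divided by these weights, are bounded and continuous, so $\hat\kappa_t^{j+1}$ converges.

Finally, part (a) and the same variance bound, now given $\mathcal G_t$, prove convergence of $\hat\nu_t^j$. ∎

Comparing (b) with (11) along any sequence with $K\lambda^j\to\infty$ gives the identity $\gamma_j=\sum_t\mu_t^j(s)$.

**2. The jump measure.** A large derivative is inherited by a branching family of descendants. Define random vectors backward from $X_T=0$ by
$$X_{t-1}(y)=W_t\beta_t+A_t^\top\sum_{n=1}^{J}X_t^{(n)}(z).$$
Here we first draw $\epsilon$, then $J\sim\mathrm{Poisson}(W_t)$, and then independent copies $X_t^{(n)}(z)$ of $X_t(z)$. Induction gives $\sup_y\mathbb E|X_t(y)|<\infty$. For Borel $E\subset\mathbb R\setminus\{0\}$, set
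$$\Lambda_L(E)=\sum_{t=1}^{T-1}\int\mathbb P(u\cdot X_t(y)\in E)\,\kappa_t^L(dy,du).\tag{13}$$
This measure has a finite first absolute moment. With $m_t(y,u)=u\cdot\mathbb EX_t(y)$, the recursion (12) gives
$$\nu_{t-1}^L(m_{t-1})=\mu_t^L(s)+\nu_t^L(m_t)-\kappa_t^L(m_t).$$
Summing over $t$ shows that $\int r\,\Lambda_L(dr)=\sum_t\mu_t^L(s)=\gamma_L$.

**3. Characteristic functions.** Now let $K\lambda^L\to c$. Fix $\omega$ and put $\varphi_t(y,u)=\mathbb Ee^{\mathrm i\omega u\cdot X_t(y)}-1$. The Poisson generating function gives
$$1+\varphi_{t-1}(y,u)=\mathbb E_\epsilon\exp\{W_t(\mathrm i\omega\,\beta_t\cdot u+\varphi_t(z,A_tu))\}.\tag{14}$$
By backward induction $\varphi_t$ is continuous. Also $|\varphi_t|\le C|u|$, so $\varphi_t\in\mathcal C_L$. Define
$$V_t=\sum_{t'\le t}\sum_iW_{t'}^is_{t'}^{i,L},\qquad I_t=\mathbb E\Big[e^{\mathrm i\omega V_t}\prod_k\big(1+\varphi_t(y_t^k,u_t^{k,L})\big)\Big].$$

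Given $\mathcal G_t$, the product has mean $(1+\zeta/K)^K$, where $\zeta=K\lambda^L\,\mathbb E[\hat\nu_t^L(\varphi_t)\mid\mathcal G_t]$. By (7), $\sum_iW_t^i|v_t^{i,L}|$ has bounded expectation. Since $K\lambda^{L-1}\to\infty$, Lemmas 3 and 4 give
$$\zeta=\zeta'+o_P(1),\qquad \zeta'=\sum_iW_t^i\varphi_t(z_t^i,v_t^{i,L})+c\kappa_t^L(\varphi_t)=O_P(1).$$
Thus $(1+\zeta/K)^K-e^{\zeta'}\to0$ in probability. Both terms have modulus at most one, so the convergence also holds in $L^1$.

Substitute $e^{\zeta'}$ into $I_t$ and integrate the independent noises $\epsilon_t^i$ using (14). This gives
$$I_t=e^{c\kappa_t^L(\varphi_t)}I_{t-1}+o(1).$$
Since $I_0=1$ and $I_T=\mathbb Ee^{\mathrm i\omega V_T}$, the variable $V_T$ converges in law to $Y_c$.

By Lemma 3 and (7), $\Delta_L=V_T/c+o_P(1)$. By (11), $\Delta_j\to\gamma_j$ for $j<L$. By (8), $\Delta_j\to0$ for $j>L$. Slutsky's lemma completes the proof. ∎

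### Appendix D. Proof of Theorem 3

Constants may now depend on $\lambda$.

**1. Moments.** For one Concrete draw, put $\varpi_i=e^{G_i/\lambda}/\sum_le^{G_l/\lambda}$. This probability vector is exchangeable and independent of the particles, and $P_i\propto\varpi_iw_i^{1/\lambda}$. For nonnegative $c_i$,
$$\sum_iP_ic_i\le\Big(\sum_i\varpi_iw_i^{1/\lambda}c_i\Big)\Big(\sum_l\varpi_lw_l^{-1/\lambda}\Big).$$
Use Hölder's and Jensen's inequalities with $\mathbb E\varpi_i=1/K$, and induct in (1). Every moment of $y$, $u$, $v$, $s$, $\Delta$ and $\log\hat Z$ is then bounded uniformly in $K$ and $\theta$.

**2. Empirical laws.** Run the filter at parameters $\theta_K\to\theta$. We show by induction that the empirical law of $(y_t^k,u_t^k)$ converges weakly in probability to a deterministic law. That law depends only on $\theta$ and has first marginal $\eta_t$.

Assume this at time $t-1$, and put $X_i=(z_i,v_i,s_i,s_iz_i)$. By conditional Chebyshev, continuity and the moment bounds, the empirical law of $(w_i,X_i)$ converges in probability, with all moments, to the law of some $(w,X)$.

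By (1), an output $(y,u)$ is a continuous function of $\sum_iP_iX_i$. The outputs are conditionally i.i.d., so it suffices to find the limit of the conditional law of this sum. Passing to almost surely convergent subsequences, we may treat the array $(w_i,X_i)$ as deterministic. Convergence of its moments gives $\max_i\bar w_i\to0$.

*Case $\lambda<1$.* Let $\xi_i=e^{-G_i}/\bar w_i$. For fixed $r$, the events $\{\xi_i\le r\}$ are independent and have uniformly vanishing probabilities. On $\{\xi\le r\}$, the intensity of $\sum_i\delta_{(\xi_i,X_i)}$ converges weakly to Lebesgue measure times the law of $X$ tilted by $w$. The restricted point process therefore converges to a Poisson process with that intensity.

The remaining points contribute at most $Cr^{1-1/\lambda}$ in $L^1$ to $\sum_i\xi_i^{-1/\lambda}(1,X_i)$, and the same bound holds for the limit process. Letting $r\to\infty$ shows that $\sum_iP_iX_i$ converges in law to $\sum_n\Pi_nX^{(n)}$, with $X^{(n)}$ i.i.d. from the tilted law.

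*Case $\lambda\ge1$.* We have $\max_ie^{G_i/\lambda}=O_P(K^{1/\lambda})$. The average of these variables tends to a positive constant if $\lambda>1$, and to infinity if $\lambda=1$. Hence $\mathbb E\max_i\varpi_i\to0$. For deterministic $c_i$ with average $\bar c$, exchangeability gives
$$\mathbb E\Big|\sum_i\varpi_ic_i-\bar c\Big|^2=(\mathbb E\varpi_1^2-\mathbb E\varpi_1\varpi_2)\sum_i|c_i-\bar c|^2\le\mathbb E\big[\max_i\varpi_i\big]\,\frac1K\sum_i|c_i|^2.$$
Apply this to $c_i=w_i^{1/\lambda}(1,X_i)$. It follows that $\sum_iP_iX_i\to\mathbb E[w^{1/\lambda}X]/\mathbb E[w^{1/\lambda}]$ in probability. This completes the induction.

**3. Identification.** It follows that $\log\hat Z(\theta_K)\to\mathcal L_\lambda(\theta)$ and $\Delta(\theta_K)\to D(\theta)$ in probability, for a deterministic function $D$. The moment bounds upgrade both limits to $L^2$. Since the limit holds for every sequence $\theta_K\to\theta$, the function $D$ is continuous. Take expectations and then limits in
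$$\log\hat Z(\theta_1)-\log\hat Z(\theta_0)=\int_{\theta_0}^{\theta_1}\Delta(\theta)\,d\theta .$$
Bounded convergence gives $\mathcal L_\lambda(\theta_1)-\mathcal L_\lambda(\theta_0)=\int_{\theta_0}^{\theta_1}D(\theta)\,d\theta$. Hence $D=\partial_\theta\mathcal L_\lambda$. ∎
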